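\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{{\boldsymbol\vartheta}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gs}{\widetilde{\mathcal{G}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gn}{\Gamma_{\boldsymbol\eta}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\En}{\mathcal{E}_{\boldsymbol\eta}}
\newcommand{\Ez}{\mathcal{E}_{\boldsymbol\zeta}}
\newcommand{\Zb}{\widetilde{Z}_\beta}
\newcommand{\pb}{\widetilde{p}_\beta}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\CH}{C_{\mathrm H}}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
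\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short proof of the Hellinger bound for generalised\\ Bayesian inversion with surrogate models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted cross-entropy posteriors limit the effect of an inaccurate surrogate model on a Bayesian inverse problem. Reimann, Urbainczyk, Latz and Teckentrup bound their Hellinger distance to the exact posterior by a weighted sum of observation error and surrogate error. We give a shorter proof of this theorem. The customary splitting of the distance, and the perturbation estimate for the normalising constants that it requires, are replaced by one use of the inequality of arithmetic and geometric means. The proof needs no additional assumptions and allows every positive learning rate. Its constant is at most half the original one, and an example shows that it cannot in general be improved by more than a factor $\sqrt2$. We also prove the accompanying theorem on global bias robustness directly, with an explicit bound.
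\end{abstract}

\section{Introduction}

In Bayesian inverse problems, an expensive forward operator is often replaced by a surrogate such as a Gaussian process (GP) emulator. If the surrogate is inaccurate, the posterior may concentrate around the wrong parameter. Generalised Bayesian inference \citep{bissiri} offers a remedy, since it permits a loss that discounts large residuals. \citet{source} develop this remedy for surrogate models, starting from the weighted cross-entropy (WCE) of \citet{duran}. They prove that the WCE posterior is globally bias robust (their Theorem~3.1) and bound its Hellinger distance to the exact posterior (their Theorem~3.4). We regard the Hellinger bound as their main theorem, and we prove both. The bound has since been applied to particle filters by \citet{filter}.

The established route to such bounds is that of \citet[Theorem~4.6]{stuart}, followed by \citet[Theorem~4.2]{st}, \citet[Theorem~5]{sprungk} and \citet{source}. It splits the squared distance into a term for the change in the likelihood and a term for the change in the normalising constant, and estimates each. Related estimates for unnormalised densities appear in \citet[Section~3.3]{cui}, \citet[Lemma~3.11]{westermann} and \citet[Lemma~43]{wang}. \citet[Proposition~4.1]{cvetkovic} instead keep the log-ratio of the normalising constants inside the error term.

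\paragraph{Setup and motivation.}
Let $\pi_0$ be a prior probability measure on $T\subset\R^{d_\bt}$, let $\G:T\to\R^{d_\by}$ be the forward operator, and let $\Gs:T\to\R^{d_\by}$ be any surrogate. All maps are assumed measurable. For a symmetric positive definite matrix $\Gamma$, write $\|\bx\|_\Gamma^2=\bx^\top\Gamma^{-1}\bx$. Under Gaussian noise with covariance $\Gn$, an observation $\by$ gives the exact posterior $p$ with
\begin{equation}\label{eq:exact}
 \frac{\dd p}{\dd\pi_0}(\bt)=\frac1Z\exp\Big(-\frac12\|\by-\G(\bt)\|_{\Gn}^2\Big).
\end{equation}
The exponential takes values in $(0,1]$, so $0<Z\le1$.

From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without subscript refer to $L^2_{\pi_0}(T)$, and norms may be infinite. For probability measures $\mu,\nu$ with $\pi_0$-densities $u,v$, the Hellinger distance is given by
\begin{equation}\label{eq:hell}
 \dH^2[\mu,\nu]=\tfrac12\|\sqrt u-\sqrt v\|^2=1-\langle\sqrt u,\sqrt v\rangle .
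\end{equation}
The splitting argument starts from the first expression. We start from the second, which contains the two normalising constants only through their geometric mean. Replacing it by their arithmetic mean completes a square, so the constants never have to be compared with each other.

\paragraph{Relevance, contribution and structure.}
The ingredients are classical. In the language of similarity measures, the step just described is the familiar fact that the cosine of two non-negative vectors dominates their \citet{dice} coefficient. Its closest relative among norm inequalities is that of \citet{dunkl}, see Remark~\ref{rem:compare}. For robustness we borrow the density ratio argument behind the exponential mechanism of \citet{mcsherry}. Our contribution is to use these ideas to obtain
\begin{itemize}
 \item a proof of the Hellinger bound by one chain of elementary inequalities, with a smaller constant,
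 \item a proof of global bias robustness that neither invokes a robustness criterion nor computes the influence function, and
 \item an example showing how little the short proof loses.
\end{itemize}
Section~\ref{sec:wce} defines the WCE posterior. Section~\ref{sec:theory} contains the proofs, none of which depends on a cited result, and Section~\ref{sec:disc} discusses their scope.

\section{Generalised Bayesian inversion with surrogates}\label{sec:wce}

We use the construction of \citet{source}. Fix a learning rate $\beta>0$, a weight $w:\R^{d_\by}\times T\to(0,1]$ and symmetric positive definite matrices $\Gamma(\bt)$, and define the loss
\[
 L(\by,\bt)=\frac\beta2\,w^2(\by,\bt)\,\|\by-\Gs(\bt)\|^2_{\Gamma(\bt)} .
\]
The choice $\Gamma(\bt)=\Gn$ covers deterministic surrogates such as a GP mean. The marginal GP surrogate has $\Gamma(\bt)=\Gn+K(\bt)$, where $K(\bt)$ is the positive semi-definite predictive covariance. The (dynamic) WCE posterior $\pb$ given $\by$ is defined by
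\begin{equation}\label{eq:wce}
 \frac{\dd\pb}{\dd\pi_0}(\bt)=\frac{e^{-L(\by,\bt)}}{\Zb},\qquad
 \Zb=\int_T e^{-L(\by,\bt)}\,\pi_0(\dd\bt).
\end{equation}
If $\pi_0$ has a Lebesgue density $p_0$, a probability measure $\pi$ on the data space likewise defines the posterior density
\[
 p_{\beta\mathrm{WCE}}(\bt\,|\,\pi)\propto
 \exp\Big(-\int L(\by',\bt)\,\pi(\dd\by')\Big)\,p_0(\bt).
\]
The case $\pi=\delta_\by$ is \eqref{eq:wce}.

\section{Theoretical properties}\label{sec:theory}

Both theorems rest on Assumption~1 of \citet{source}.

\begin{assumption}\label{ass:w}
There is $C(w)<\infty$ with $w^2(\by,\bt)\|\by-\Gs(\bt)\|^2_{\Gamma(\bt)}\le C(w)$ for all $\by$ and $\bt$. Equivalently,
\[
 0\le L\le B\coloneqq\tfrac12\beta\,C(w).
\]
\end{assumption}

For example, the inverse multi-quadratic (IMQ) weight $w^2=(1+q^{-2}\|\by-\Gs(\bt)\|^2_{\Gamma(\bt)})^{-1}$ has $C(w)=q^2$. The two subsections below are independent of each other.

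\subsection{Global bias robustness}

For a probability measure $\widetilde\pi$ on $\R^{d_\by}$ and $\varepsilon\in[0,1]$, let $\pi_{\varepsilon,\by}=(1-\varepsilon)\widetilde\pi+\varepsilon\delta_\by$. Following \citet{ghosh} and \citet{matsubara}, the posterior is called globally bias robust if its influence function
\[
 \mathrm{PIF}(\by,\bt,\widetilde\pi)=\frac{\dd}{\dd\varepsilon}\,
 p_{\beta\mathrm{WCE}}(\bt\,|\,\pi_{\varepsilon,\by})\Big|_{\varepsilon=0}
\]
is bounded uniformly in $\by$ and $\bt$. \citet[Theorem~3.1]{source} obtain this for $\beta\in\{1,2\}$ from \citet[Proposition~B.1]{altamirano}, which in turn relies on \citet[Lemma~5]{matsubara}. For a bounded loss, both steps can be bypassed.

\begin{assumption}\label{ass:prior}
The prior has a Lebesgue density $p_0$ with $\sup_{\bt\in T}p_0(\bt)<\infty$.
\end{assumption}

\begin{theorem}[Global bias robustness]\label{thm:robust}
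Let $\beta>0$ and let Assumptions~\ref{ass:w} and~\ref{ass:prior} hold. Then, for all $\by$, $\bt$ and $\widetilde\pi$,
\[
 |\mathrm{PIF}(\by,\bt,\widetilde\pi)|\le 2Be^{B}p_0(\bt).
\]
In particular, the WCE posterior is globally bias robust.
\end{theorem}

\begin{proof}
Put $L_0=\int L(\by',\cdot)\,\widetilde\pi(\dd\by')$ and $D=L(\by,\cdot)-L_0$, so that $0\le L_0\le B$ and $|D|\le B$. The contaminated posterior density is
\[
 r_\varepsilon\coloneqq p_{\beta\mathrm{WCE}}(\,\cdot\,|\,\pi_{\varepsilon,\by})
 =\frac{e^{-L_0-\varepsilon D}\,p_0}{\int_T e^{-L_0-\varepsilon D}\,\dd\pi_0},
\]
which is differentiable in $\varepsilon$ by dominated convergence. Numerator and denominator each differ from their values at $\varepsilon=0$ by a factor in $[e^{-\varepsilon B},e^{\varepsilon B}]$. Hence
\begin{equation}\label{eq:ratio}
 e^{-2\varepsilon B}r_0\le r_\varepsilon\le e^{2\varepsilon B}r_0 .
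\end{equation}
Subtract $r_0$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$ to get $|\mathrm{PIF}|\le2Br_0\le2Be^Bp_0$.
\end{proof}

Inequality \eqref{eq:ratio} also controls contamination of any size $\varepsilon\in[0,1]$.

\subsection{Posterior consistency and accuracy}

Fix $\by$ and take $\Gamma(\bt)=\Gn$. The prior is now arbitrary. We write $w$ for $w(\by,\cdot)$ and consider the aleatoric, epistemic and combined errors
\[
 \En=\|\by-\G\|_{\Gn},\qquad \Ez=\|\G-\Gs\|_{\Gn},\qquad \E=\|\by-\Gs\|_{\Gn}
\]
as functions on $T$.

\begin{theorem}[Hellinger distance upper bound]\label{thm:main}
Let $\beta>0$, let Assumption~\ref{ass:w} hold, and set $\CH=\frac1{\sqrt2}\exp\big(\frac12(B-1)\big)$. Then
\begin{align}
 \dH[p,\pb]
 &\le\big(2e(Z+\Zb)\big)^{-1/2}\,\big\|\En-\sqrt\beta\,w\E\big\|\label{eq:a}\\
 &\le\CH\big\|\En-\sqrt\beta\,w\E\big\|\label{eq:b}\\
 &\le\CH\big\|(1-\sqrt\beta\,w)\En\big\|+\CH\big\|\sqrt\beta\,w\Ez\big\|.\label{eq:c}
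\end{align}
\end{theorem}

Theorem~3.4 of \citet{source} consists of the bounds \eqref{eq:b} and \eqref{eq:c} for $\beta\in\{1,2\}$, with the constant $\widetilde C_{\mathrm H}=\sqrt2\exp\big(\frac12(C(w)-1)\big)$. For these learning rates $B\le C(w)$, so $\CH\le\frac12\widetilde C_{\mathrm H}$ and their statement follows in full.

\begin{proof}
The function $h(x)=e^{-x^2/4}$ satisfies $h'(x)^2=\frac12se^{-s}\le\frac1{2e}$, where $s=x^2/2$. Put $f=h(\En)$ and $g=h(\sqrt\beta\,w\E)$. The posteriors have $\pi_0$-densities $f^2/Z$ and $g^2/\Zb$, with $Z=\|f\|^2$ and $\Zb=\|g\|^2$. Since $\langle f,g\rangle\ge0$ and $2(Z\Zb)^{1/2}\le Z+\Zb$,
\begin{equation}\label{eq:chain}
 \dH^2[p,\pb]
 =1-\frac{\langle f,g\rangle}{(Z\Zb)^{1/2}}
 \le1-\frac{2\langle f,g\rangle}{Z+\Zb}
 =\frac{\|f-g\|^2}{Z+\Zb}
 \le\frac{\|\En-\sqrt\beta\,w\E\|^2}{2e\,(Z+\Zb)},
\end{equation}
the last step by the mean value theorem. This is \eqref{eq:a}. As $L\le B$, we have $\Zb\ge e^{-B}$, which gives \eqref{eq:b}. Finally, $|\En-\E|\le\Ez$ by the triangle inequality, so
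\begin{equation}\label{eq:point}
 \big|\En-\sqrt\beta\,w\E\big|\le\big|1-\sqrt\beta\,w\big|\,\En+\sqrt\beta\,w\Ez ,
\end{equation}
and taking norms gives \eqref{eq:c}.
\end{proof}

\begin{remark}\label{rem:compare}
The splitting argument of \citet{source} inserts a density with mismatched normalisation, applies $(a+b)^2\le2a^2+2b^2$, and controls $|Z^{1/2}-\Zb^{1/2}|$ by the reverse triangle inequality in $L^2_{\pi_0}(T)$. None of these steps occurs in \eqref{eq:chain}. An alternative would be to quote the inequality of \citet{dunkl} for non-zero vectors in an inner product space,
\[
 \Big\|\frac f{\|f\|}-\frac g{\|g\|}\Big\|\le\frac{2\|f-g\|}{\|f\|+\|g\|},
\]
which moves the work into that result. The three routes bound $\dH^2$ by $\|f-g\|^2$ times
\[
 \underbrace{\frac1{Z+\Zb}}_{\text{\eqref{eq:chain}}}
 \ \le\ \underbrace{\frac2{(Z^{1/2}+\Zb^{1/2})^2}}_{\text{Dunkl--Williams}}
 \ \le\ \underbrace{\frac2{\Zb}}_{\text{splitting}},
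\]
so \eqref{eq:chain} is also the sharpest of them. Avoiding the splitting accounts for a factor $\sqrt2$ in the ratio $\widetilde C_{\mathrm H}/\CH$. The rest comes from keeping track of $\beta$ and of the Lipschitz constant of $h$, which \citet{source} already identify. The decomposition \eqref{eq:point} is theirs as well.
\end{remark}

\begin{remark}
The proof of \eqref{eq:a} does not use Assumption~\ref{ass:w}, and its prefactor is at most $(2eZ)^{-1/2}$ for every weight and surrogate. It therefore stays bounded for the IMQ weight as $q\to\infty$, although $\CH$ diverges. For $\beta=1$ and $w\equiv1$ we obtain $\dH[p,\widetilde p_1]\le(2eZ)^{-1/2}\|\Ez\|$. This is a consistency estimate of the type in \citet[Theorem~4.2]{st}, with no boundedness condition on $\G$ or $\Gs$.
\end{remark}

The proofs of the two theorems are complete. We next show that the constants in Theorem~\ref{thm:main} leave little room for improvement.

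\begin{proposition}[Sharpness]\label{prop:sharp}
Fix $\beta\ge1$ and $C\ge2/\beta$. Over all problems satisfying Assumption~\ref{ass:w} with $C(w)=C$, the number $2e$ in \eqref{eq:a} cannot be increased. The bounds \eqref{eq:b} and \eqref{eq:c} on $\dH[p,\pb]$ fail if $\CH$ is replaced by a constant below $\CH/\sqrt2$.
\end{proposition}

\begin{proof}
Note that $B=\beta C/2\ge1$. Take the uniform prior on $T=[0,1]$, $d_\by=1$, $\Gn=1$ and $\by=0$. For $\delta\in(0,1)$ and $t>0$, let
\begin{gather*}
 \Gs=\sqrt2\,\mathbf 1_{[0,\delta]}+\sqrt{2B}\,\mathbf 1_{(\delta,1]},\qquad
 \G=\Gs+t\,\mathbf 1_{[0,\delta]},\\
 w(\by',\bt)=\max\big\{\beta,\ |\by'-\Gs(\bt)|^2/C\big\}^{-1/2}.
\end{gather*}
This weight takes values in $(0,1]$ and satisfies Assumption~\ref{ass:w}. As $\Gs^2\le\beta C$, we have $\sqrt\beta\,w(0,\cdot)=1$. Thus the first norm in \eqref{eq:c} vanishes, and the other norms in \eqref{eq:a}--\eqref{eq:c} equal $t\sqrt\delta$. With $f,g,h$ as above, the first equality in \eqref{eq:chain} gives
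\[
 2(Z\Zb)^{1/2}\,\dH^2[p,\pb]=\|f-g\|^2-\big(Z^{1/2}-\Zb^{1/2}\big)^2 .
\]
Here $\|f-g\|^2=\delta\,(h(\sqrt2+t)-h(\sqrt2))^2$. Both $Z$ and $\Zb$ equal $e^{-B}+O(\delta)$, so the last square is $O(\delta^2)$. Consequently
\[
 \lim_{t\downarrow0}\lim_{\delta\downarrow0}\frac{\dH^2[p,\pb]}{t^2\delta}
 =\frac{e^B}{2}\,h'(\sqrt2)^2=\frac{e^B}{4e}=\frac{\CH^2}{2}.
\]
The squared prefactor in \eqref{eq:a} has the same limit, and both claims follow.
\end{proof}

\paragraph{Transfer to design choices.}
The same proof covers the marginal GP surrogate.

\begin{corollary}[Parameter dependent covariance]\label{cor:marg}
Let Assumption~\ref{ass:w} hold with $\Gamma(\bt)=\Gn+K(\bt)$, and let $\lambda(\bt)$ be the largest eigenvalue of $\Gn^{-1/2}K(\bt)\Gn^{-1/2}$. Then
\[
 \dH[p,\pb]\le\CH\Big(\big\|(1-\sqrt\beta\,w)\En\big\|+\big\|\sqrt\beta\,w\Ez\big\|
 +\sqrt{\beta C(w)}\,\big\|\sqrt{1+\lambda}-1\big\|\Big).
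\]
\end{corollary}

\begin{proof}
Put $b=\sqrt{2L(\by,\cdot)}\le\sqrt{\beta C(w)}$. The chain \eqref{eq:chain} with $g=h(b)$, together with $\Zb\ge e^{-B}$, gives $\dH[p,\pb]\le\CH\|\En-b\|$. From $\Gn\preceq\Gamma(\bt)\preceq(1+\lambda(\bt))\Gn$ we get $b\le\sqrt\beta\,w\E\le\sqrt{1+\lambda}\,b$, and hence
\[
 \big|\sqrt\beta\,w\E-b\big|\le\sqrt{\beta C(w)}\,\big(\sqrt{1+\lambda}-1\big).
\]
Add this to \eqref{eq:point} and take norms.
\end{proof}

\begin{remark}
Corollary~3.7 of \citet{source} has $\sqrt\lambda$ in place of $\sqrt{1+\lambda}-1\le\min\{\sqrt\lambda,\lambda/2\}$. The eigenvalue is printed there with $\Gn^{1/2}$ on both sides of $K$. We read this as a misprint for $\Gn^{-1/2}$, because the matrix estimated in their proof is similar to $\Gn^{-1}K$.
\end{remark}

\section{Discussion, challenges and conclusion}\label{sec:disc}

The weight enters both theorems through the bound $0\le L\le B$. For robustness, this bound limits how far contamination can change the posterior density. For accuracy, it only supplies $\Zb\ge e^{-B}$, which makes the constant independent of the observation. The estimate $\dH^2\le\|f-g\|^2/(\|f\|^2+\|g\|^2)$ in \eqref{eq:chain} holds for any two densities proportional to $f^2$ and $g^2$ with $f,g\ge0$. It can therefore replace the splitting for other likelihoods too.

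Proposition~\ref{prop:sharp} shows that, under Assumption~\ref{ass:w} alone, the exponential growth of the constant in $C(w)$ cannot be removed. In the range of that proposition, the best constant in \eqref{eq:b} lies between $\CH/\sqrt2$ and $\CH$, and we have not determined it exactly. Substantially smaller constants require more information on the problem, such as a lower bound on $Z+\Zb$, which \eqref{eq:a} uses directly.

\end{document}
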